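# On a sharp error bound for splitting the gradient by the signs of the Ritz values

Claude

*Autonomous unpublished manuscript*

**Abstract**

Felkel's minimization method splits the gradient according to the signs of the Ritz values of a truncated Lanczos decomposition of the Hessian. We ask how far this is from the splitting by the true eigenvalues. In exact arithmetic the error is, at every step, at most the MINRES residual of the Newton equation. This holds for every symmetric Hessian, with constant 1 and without a spectral gap. If only the Lanczos decomposition is known, the smallest possible worst-case error is exactly half that residual, and we construct the vector that attains it. The regularized Newton direction on the nonnegative eigenspaces is treated in the residual norm. For a nonsingular Hessian, a version of the main bound needs no orthogonality of the Lanczos vectors.

**Key words**

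Negative curvature directions, Lanczos algorithm, MINRES, spectral projection, matrix sign function, Chebyshev–Markov–Stieltjes inequalities

## 1 Introduction

Let $H=\nabla^2f(x)$ and $b=-\nabla f(x)\neq0$ belong to an iterate of a minimization method. In the bound constrained case they are the reduced Hessian and the negative reduced gradient. Given a threshold $\rho>0$, a spectral decomposition of $H$ yields the directions

$$r^*=\chi_0(H)b,\qquad d^*=\varphi(H)b, \tag{1}$$

where $\chi_t$ is the indicator function of $(-\infty,t)$ and $\varphi(\lambda)=(1-\chi_0(\lambda))/\max(\lambda,\rho)$. Thus $r^*$ is the part of $b$ in the eigenspaces of negative curvature, and $d^*$ is a regularized Newton direction for the rest.

Building on Heinrich [Hei85], Felkel [Fel98] avoids the decomposition of $H$. He takes $\nu$ Lanczos steps from $b$ and evaluates (1) with Ritz pairs in place of eigenpairs, obtaining directions $r$ and $d$. He chooses $\nu$ from the residual of the Newton equation, but only in the positive definite case, where $r=0$. How close are $r,d$ to $r^*,d^*$ for an indefinite Hessian, and can the algorithm tell?

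The difficulty is the jump at zero. Ritz values can lie arbitrarily close to it even if no eigenvalue does. The resulting peaks in the error are familiar from the matrix sign function, which is $1-2\chi_0$ away from zero. Van den Eshof et al. [EFL02] describe them. They propose harmonic Ritz values as a remedy, and they prove a residual bound for a different method, which applies Lanczos to $H^2$. Musco, Musco and Sidford [MMS18] smooth the jump. The closest result for $r$ itself is due to Chen, Greenbaum, Musco and Musco [CGMM22]. They bound its error by a multiple of the Galerkin error of an indefinite linear system. This is effective at steps where MINRES makes progress, but the Galerkin error blows up as a Ritz value approaches the shift. Comparison with the best Krylov approximation, as in [ACG24] and [CP26], is a separate question which we do not treat.

In section 2 we prove that at every step

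$$\|r-r^*\|\;\le\;\min\{\|b-Hv\|:\ v\in\operatorname{span}(b,Hb,\dots,H^{\nu-1}b)\}. \tag{2}$$

The right-hand side is the MINRES residual [PS75]. We also show that it equals the diameter of the set of all $r^*$ consistent with the Lanczos decomposition. The scalar precursors are the Chebyshev–Markov–Stieltjes inequalities (see [Akh65], and [CTU21] for their use with Lanczos), which enclose the number $\|r^*\|^2$. Here the vector itself is enclosed. We combine the classical Radau construction [Gol73] with a known sign property of Lagrange polynomials. To our knowledge (2) and the formula for the diameter are new.

Section 3 treats $d$. Its residual contains one additional computable term, which a modified direction avoids. Section 4 concerns rounding errors and the choice of $\nu$. Section 5 shows that for symmetric spectral distributions the peaks lie within a factor 2 of the MINRES curve.

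**Notation**

$\|\cdot\|$ denotes the Euclidean or spectral norm and $\|\cdot\|_F$ the Frobenius norm. All estimates are homogeneous in $b$, so we take $\|b\|=1$. The Lanczos decomposition is

$$HQ_\nu=Q\bar T,\qquad \bar T=\begin{pmatrix}T\\ \beta_{\nu+1}e_\nu^T\end{pmatrix},\qquad Q=(Q_\nu,q_{\nu+1}),\qquad Qe_1=b. \tag{3}$$

The symmetric tridiagonal matrix $T$ has diagonal $\alpha_1,\dots,\alpha_\nu$ and off-diagonal $\beta_2,\dots,\beta_\nu>0$. Its eigenvalues are the Ritz values. We assume $\beta_{\nu+1}>0$, since otherwise both directions are exact. Except in section 4.1, $Q^TQ=I$. Vectors of length $\nu$ are extended by a zero where necessary, and $\bar I$ is the identity of order $\nu$ with a zero row appended.

We allow any cut $t\in\mathbb R$ and write

$$r_t^*=\chi_t(H)b,\qquad r_t=Q_\nu\chi_t(T)e_1,\qquad r=r_0,\qquad d=Q_\nu\varphi(T)e_1 .$$

If only one Ritz value is negative, [Fel98] omits $r$, which is then parallel to the leftmost Ritz vector. We keep the formula in all cases. The MINRES residual for the shift $t$ is

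$$R(t)=\min_y\|e_1-(\bar T-t\bar I)y\|=\min\{\|p(H)b\|:\ \deg p\le\nu,\ p(t)=1\}. \tag{4}$$

We have $R\le1$, and $R$ is continuous because $\bar T-t\bar I$ always has rank $\nu$.

## 2 The direction of negative curvature

### 2.1 Outline of the construction

**Definition 2.1** *A symmetric matrix $A$ is compatible if $AQ_\nu=Q\bar T$.* ■

These are the matrices that the $\nu$ Lanczos steps cannot distinguish from $H$. Let $p$ be a polynomial of degree at most $\nu$, and let $c$ be its coefficient of degree $\nu$. Since $e_\nu^TT^ke_1=0$ for $k\le\nu-2$, induction on the monomials gives, for every compatible $A$,

$$p(A)b=Q[p],\qquad [p]\stackrel{\rm def}{=}\begin{pmatrix}p(T)e_1\\ c\,\beta_2\cdots\beta_{\nu+1}\end{pmatrix}. \tag{5}$$

Our plan is to compare both $r_t$ and $r_t^*$ with an interpolant that has a node exactly at the jump. Put

$$J(a)=\begin{pmatrix}T&\beta_{\nu+1}e_\nu\\ \beta_{\nu+1}e_\nu^T&a\end{pmatrix},\qquad a(t)=t+\beta_{\nu+1}^2e_\nu^T(T-tI)^{-1}e_\nu .$$

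**Definition 2.2** *Let $J_t=T$ if $t$ is a Ritz value, and $J_t=J(a(t))$ otherwise. Let $\eta_0<\dots<\eta_N$ be the eigenvalues of $J_t$, where $N\in\{\nu-1,\nu\}$, and let $\ell_0,\dots,\ell_N$ be the Lagrange polynomials for these nodes.* ■

The eigenvalues are simple because $J_t$ is unreduced tridiagonal. One of them, say $\eta_j$, equals $t$; in the second case this holds because $a(t)$ makes the Schur complement of $T-tI$ vanish. Define

$$u=\chi_t(J_t)e_1=\sum_{i<j}[\ell_i],\qquad m=\ell_j(J_t)e_1=[\ell_j],\qquad \hat r_t=Q\left(u+\tfrac12m\right). \tag{6}$$

Here we used $p(J_t)e_1=[p]$ for $\deg p\le N$. This is immediate if $N=\nu-1$. If $N=\nu$, it is (5) with $A=J_t$ and $Q=I$.

The vector $m$ is the orthogonal projection of $e_1$ on the eigenvector of $J_t$ for $t$. That eigenvector spans the null space of $(\bar T-t\bar I)^T$. Hence $m$ is the residual vector of the least squares problem (4), and

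$$\|m\|=R(t). \tag{7}$$

### 2.2 Error analysis

The first lemma is a form of Wainerman's lemma on partial sums of Lagrange polynomials (see Xiang [Xia16]). We include a proof because we need the explicit formula later.

**Lemma 2.1** *Let $w_i=1/\prod_{l\ne i}(\eta_i-\eta_l)$ and $t=\eta_j$. Define $\tau(t)=0$ and*

$$\tau(\lambda)=\begin{cases}-\dfrac{\lambda-t}{w_j}\displaystyle\sum_{i<j}\frac{w_i}{\lambda-\eta_i}&\text{if }\lambda>t,\\[3mm] 1+\dfrac{\lambda-t}{w_j}\displaystyle\sum_{i>j}\frac{w_i}{\lambda-\eta_i}&\text{if }\lambda<t.\end{cases} \tag{8}$$

*Then for all real $\lambda$*

$$\chi_t(\lambda)=\sum_{i<j}\ell_i(\lambda)+\tau(\lambda)\ell_j(\lambda)\qquad\text{and}\qquad 0\le\tau(\lambda)\le1. \tag{9}$$

*Moreover $\tau(\infty)=-\sum_{i<j}w_i/w_j$ lies in $[0,1]$.*

**Proof:** The identity is clear at the nodes. Elsewhere it follows from $\sum_i\ell_i=1$ and $\ell_i(\lambda)=\frac{w_i}{\lambda-\eta_i}\prod_l(\lambda-\eta_l)$.

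For $\lambda>\eta_k$ put $S_k=\sum_{i\le k}w_i/(\lambda-\eta_i)$, and let $S_{-1}=0$. For $k\ge0$, the number $(-1)^{N-k}S_k$ is the divided difference at $\eta_0,\dots,\eta_k$ of

$$s\mapsto\frac1{\lambda-s}\prod_{l>k}\frac1{\eta_l-s}.$$

Each factor is positive on $(-\infty,\eta_k]$, together with all its derivatives. The same holds for the product, so the divided difference is positive. Thus $S_k$ has the sign $(-1)^{N-k}$, which is the sign of $w_k$.

For $\lambda>t$ we obtain

$$\tau(\lambda)=-(\lambda-t)S_{j-1}/w_j\ge0,\qquad 1-\tau(\lambda)=(\lambda-t)S_j/w_j\ge0 .$$

Reflecting $\lambda$ and the nodes exchanges the two cases of (8) and replaces $\tau$ by $1-\tau$. This settles $\lambda<t$. The last claim follows by letting $\lambda\to\infty$. ■

**Lemma 2.2** *For every compatible $A$,*

$$\chi_t(A)b=Qu+\tau(A)Qm\qquad\text{and}\qquad\|\chi_t(A)b-\hat r_t\|\le\tfrac12R(t).$$

**Proof:** Apply (9) to $A$, multiply by $b$, and use (5) and (6). This gives the identity. The inequality follows from $\|\tau(A)-\frac12I\|\le\frac12$ and (7). ■

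The Ritz approximation lies in the same ball.

**Lemma 2.3** *$\|\chi_t(T)e_1-u-\frac12m\|\le\frac12R(t)$.*

**Proof:** By (5) and (9), the first $\nu$ components of this vector form $(\tau(T)-\frac12I)\,\ell_j(T)e_1$. Those of $m$ form $\ell_j(T)e_1$. If $N=\nu-1$, the last components of both vectors vanish. If $N=\nu$, the last component is

$$-\Big(\sum_{i<j}w_i+\tfrac12w_j\Big)\beta_2\cdots\beta_{\nu+1}=\left(\tau(\infty)-\tfrac12\right)m_{\nu+1}.$$

So each of the two blocks has at most half the norm of the corresponding block of $m$. ■

**Theorem 2.1** *For every symmetric $H$, every decomposition (3) with $Q^TQ=I$ and every $t\in\mathbb R$,*

$$\|r_t-r_t^*\|\le R(t). \tag{10}$$

**Proof:** By Lemmas 2.2 and 2.3, both vectors are within $\frac12R(t)$ of $\hat r_t$. ■

Every upper bound for the MINRES residual is therefore an upper bound for the error of $r_t$. This includes bounds that exploit clustered or outlying eigenvalues. We record two simple cases.

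**Corollary 2.1** *Let $\|H\|\le M$ and $0<\gamma<M$. Let $b_\gamma$ be the part of $b$ in the eigenspaces with $|\lambda|<\gamma$. Then*

$$\|r-r^*\|^2\le\|b_\gamma\|^2+4\left(\frac{M-\gamma}{M+\gamma}\right)^{2\lfloor\nu/2\rfloor},\qquad \int_{-M}^{M}\|r_t-r_t^*\|^2\,dt\le\frac{16\pi M}{2\nu+1}.$$

**Proof:** Take the Chebyshev polynomial of degree $\lfloor\nu/2\rfloor$ for $[\gamma^2,M^2]$, normalized to 1 at zero. It is bounded by $2\big(\frac{M-\gamma}{M+\gamma}\big)^{\lfloor\nu/2\rfloor}$ on that interval and by 1 on $[0,\gamma^2]$. Evaluating it at $\lambda^2$ and inserting the result in (4) gives the first bound.

For the second, scale to $M=1$ and put $L=2\nu+1$. Let $K(\lambda,t)$ be the reproducing kernel of the polynomials of degree at most $\nu$ for the measure $dt/(\pi\sqrt{1-t^2})$. For $t=\cos\vartheta$,

$$K(t,t)=\tfrac12\left(L+\frac{\sin L\vartheta}{\sin\vartheta}\right)\in[L/4,\,L],$$

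since the quotient can be negative only where $\sin\vartheta\ge2/L$. Insert $p=K(\cdot,t)/K(t,t)$ in (4), and use $\int_{-1}^1K(\lambda,t)^2dt\le\pi K(\lambda,\lambda)\le\pi L$ for $|\lambda|\le1$. ■

**Remark 2.1** *Let $t=0$ and let $T$ be nonsingular. The zeros of the MINRES polynomial $\ell_j$ are the harmonic Ritz values [PPV95]. The polynomial $\sum_{i<j}\ell_i+\tau(\infty)\ell_j$ has degree less than $\nu$ and interpolates $\chi_0$ at these values. It therefore yields the harmonic approximation of [EFL02]. By (9), the error of that approximation is also at most $R(0)$.* ■

### 2.3 Sharpness

The next theorem determines the radius of information, in the sense of [TW80], of every single Lanczos decomposition.

**Theorem 2.2** *Fix $Q$, $\bar T$ and $t$, and let $A$ range over the compatible matrices.*

*(i) The set of vectors $\chi_t(A)b$ has diameter $R(t)$.*

*(ii) $\min_v\sup_A\|v-\chi_t(A)b\|=\frac12R(t)$, and $\hat r_t$ is the only minimizer.*

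*(iii) $\sup_A\|r_t-\chi_t(A)b\|$ lies in $[\frac12R(t),R(t)]$. It equals $R(t)$ if $t$ is a Ritz value or lies outside the convex hull of the Ritz values.*

**Proof:** If $s$ is not a Ritz value, then $A_s=QJ(a(s))Q^T$ is compatible, and $\chi_t(A_s)b=Q\chi_t(J(a(s)))e_1$. We claim

$$\lim_{s\downarrow t}\chi_t(A_s)b=Qu,\qquad \lim_{s\uparrow t}\chi_t(A_s)b=Q(u+m). \tag{11}$$

If $t$ is not a Ritz value, then $J(a(s))\to J_t$, and the eigenvalues and eigenprojections converge.

If $t$ is a Ritz value, then $|a(s)|\to\infty$. For a unit eigenpair $(\theta,v)$ of $T$, the vector $(v,-\beta_{\nu+1}v_\nu/a)$ has residual $O(1/|a|)$ as an eigenvector of $J(a)$ for $\theta$. The vector $e_{\nu+1}$ has residual $\beta_{\nu+1}$ for the value $a$. Hence $\nu$ eigenpairs converge to those of $T=J_t$. The remaining eigenvector tends to $\pm e_{\nu+1}$, which is orthogonal to $e_1$.

In both cases the eigenvalue that converges to $\eta_j$ is $s$ itself. It is counted by $\chi_t$ exactly when $s<t$. This proves (11).

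The two limits in (11) have distance $R(t)$ and midpoint $\hat r_t$. Together with Lemma 2.2 this gives (i) and (ii). The range in (iii) follows from (ii) and Theorem 2.1. If $t$ is a Ritz value, then $r_t=Qu$. By interlacing, $r_t=0=Qu$ if $t$ is below all Ritz values, and $r_t=b=Q(u+m)$ if $t$ is above all of them. In each case (11) gives equality. ■

**Remark 2.2** *The matrix $A_s$ has the eigenvalue $s$, which may be arbitrarily negative. So the decomposition gives no lower bound on $\lambda_{\min}(H)$, and our results do not remove the eigenvalue assumption from the convergence theorems of [Fel98]. They show that the accuracy of $r$ does not depend on it.* ■

## 3 The Newton direction

Other functions of $H$ are handled by superposing jumps.

**Lemma 3.1** *Let $h(\lambda)=c+\int\chi_t(\lambda)\,d\sigma(t)$ with a finite signed measure $\sigma$; that is, let $h$ be right continuous and of bounded variation. Then*

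$$\|Q_\nu h(T)e_1-h(H)b\|\le\int R(t)\,d|\sigma|(t).$$

**Proof:** The difference is $\int(r_t-r_t^*)\,d\sigma(t)$. Apply (10). ■

For $h=\varphi$ this gives $\|d-d^*\|\le R(0)/\rho+\int_\rho^\infty R(t)t^{-2}dt$. Since [Fel98] uses $\rho=10^{-10}$, the residual $H(d-d^*)$ is a more useful measure. Put

$$\psi(\lambda)=\lambda\varphi(\lambda)=1-\frac1\rho\int_0^\rho\chi_t(\lambda)\,dt,\qquad \bar R=\frac1\rho\int_0^\rho R(t)\,dt. \tag{12}$$

Then $Hd^*=\psi(H)b$, and $\bar R\to R(0)$ as $\rho\to0$.

For $t>0$, use the nodes and the function $\tau$ belonging to $t$ to define

$$\pi_t=\sum_{i<j}\ell_i+\tau(0)\ell_j,\qquad g_t(\lambda)=\frac{1-\pi_t(\lambda)}{\lambda},\qquad \tilde d=\frac1\rho\int_0^\rho Q_\nu\, g_t(T)e_1\,dt .$$

By (9),

$$\pi_t(0)=1\qquad\text{and}\qquad|\chi_t-\pi_t|\le|\ell_j|\ \text{ on }\mathbb R. \tag{13}$$

So $g_t$ is a polynomial of degree less than $\nu$. Its coefficients are continuous in $t$ away from the Ritz values. They are bounded, because $\|[\pi_t]\|\le2$ by (13) and $p\mapsto\|[p]\|$ is a norm on the polynomials of degree at most $\nu$. Hence $\tilde d$ is well defined. It depends only on $Q$, $\bar T$ and $\rho$.

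**Theorem 3.1** *Let $y_\nu$ be the last component of $y=\varphi(T)e_1$.*

*(i) $\|H(d-d^*)-\beta_{\nu+1}y_\nu q_{\nu+1}\|\le\bar R$.*

*(ii) $\|H(\tilde d-d^*)\|\le\bar R$ and $\nabla f(x)^T\tilde d\le0$.*

*(iii) The bound in (ii) is optimal in the limit $\rho\to0$. That is, for fixed $Q$ and $\bar T$, with $A$ ranging over the compatible matrices,*

$$\lim_{\rho\to0}\ \inf_v\ \sup_A\|A(v-\varphi(A)b)\|=R(0).$$

**Proof:** (i) By (3), $Hd=Q_\nu\psi(T)e_1+\beta_{\nu+1}y_\nu q_{\nu+1}$. Apply Lemma 3.1 to $\psi$.

(ii) By (5) and (12),

$$H(\tilde d-d^*)=\frac1\rho\int_0^\rho(\chi_t-\pi_t)(H)\,b\,dt .$$

The integrand has norm at most $R(t)$, by (13) and (7).

Next, $b^Tg_t(H)b=e_1^Tg_t(J_t)e_1$ is a convex combination of the values $g_t(\eta_i)$. These are $1/\eta_i$ for $i>j$ and $(1-\tau(0))/t$ for $i=j$. For $i<j$ they vanish unless $\eta_i=0$. So they are nonnegative whenever $J_t$ is nonsingular. The determinant of $J(a)$ is affine in $a$. It is not identically zero, since consecutive leading minors of $T$ cannot both vanish. Thus at most one $J(a)$ is singular, and it equals $J_t$ only if $t$ is one of its eigenvalues. Only finitely many $t$ are therefore exceptional, and $b^T\tilde d\ge0$.

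(iii) Part (ii) holds for every compatible matrix, which gives the upper bound. For the lower bound fix a nonsingular compatible matrix $B=QJ(a)Q^T+I-QQ^T$. As $R(0)\le1$, we need only consider $v$ whose worst-case error is at most 1. Such a $v$ satisfies $\|v\|\le2\|B^{-1}\|$.

For small $\rho>0$, the matrix $A_\rho$ from the proof of Theorem 2.2 is defined. By (7) it has a unit eigenvector $s$ for the eigenvalue $\rho$ with $s^Tb=R(\rho)$. Since $\psi(\rho)=1$,

$$\|A_\rho v-\psi(A_\rho)b\|\ge|\rho\,s^Tv-R(\rho)|\ge R(\rho)-2\rho\|B^{-1}\|\longrightarrow R(0).\qquad■$$

**Remark 3.1** *The integral in $\tilde d$ can be avoided at the cost of a factor $\sqrt2$. Let $\hat y$ minimize $\|\bar Ty-\psi(T)e_1\|$ and put $\hat d=Q_\nu\hat y$. If $\Pi$ is the orthogonal projector on the range of $HQ_\nu$, then*

$$\|H(\hat d-d^*)\|^2=\|\Pi(Q_\nu\psi(T)e_1-\psi(H)b)\|^2+\|(I-\Pi)\psi(H)b\|^2\le2\bar R^2,$$

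*by Lemma 3.1 and Theorem 3.1 (ii). We make no claim about the sign of the curvature along $\tilde d$ or $\hat d$.* ■

## 4 Implementation

### 4.1 Loss of orthogonality

Computed Lanczos vectors are not orthogonal, and they satisfy only

$$HQ_\nu=Q\bar T+F,\qquad Qe_1=b, \tag{14}$$

with some perturbation $F$. We now define $R(t)$ by the first expression in (4). The formulas for $u$, $m$, $r_t$ and $\hat r_t$ are unchanged. Equation (7) and Lemma 2.3 remain valid, because they involve only $\bar T$.

**Theorem 4.1** *Let (14) hold, with no orthogonality assumption on $Q$, and let $t$ not be an eigenvalue of $H$. With $\delta=\|(H-tI)^{-1}F\|_F$,*

$$\|\hat r_t-r_t^*\|\le\tfrac12\|Qm\|+\delta,\qquad \|r_t-r_t^*\|\le\|Q\|\,R(t)+\delta .$$

**Proof:** Let $W$ consist of the first $N+1$ columns of $Q$. Then

$$HW=WJ_t+z\,e_{N+1}^T+G$$

for some vector $z$, where $G$ consists of the first $N$ columns of $F$ and a zero column. The vectors $v_i=\ell_i(J_t)e_1$ are orthogonal eigenvectors of $J_t$ with sum $e_1$. The last component of $v_i$ is $w_i\beta_2\cdots\beta_{N+1}$. For a unit eigenpair $(\lambda,s)$ of $H$ it follows that

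$$(\lambda-\eta_i)\,s^TWv_i=\xi w_i+s^TGv_i, \tag{15}$$

with $\xi$ independent of $i$.

Put $\Delta=r_t^*-Qu-\tau(H)Qm$. Then $s^T\Delta=\sum_i\kappa_i\,s^TWv_i$, with the following coefficients $\kappa_i$.

| | $i<j$ | $i=j$ | $i>j$ |
|---|---|---|---|
| $\lambda>t$ | $-1$ | $-\tau(\lambda)$ | $0$ |
| $\lambda<t$ | $0$ | $1-\tau(\lambda)$ | $1$ |

We sum only over the indices with $\kappa_i\ne0$. For these, $|\kappa_i|\le1$ and $|\lambda-\eta_i|\ge|\lambda-t|$. Definition (8) says that $\sum_i\kappa_iw_i/(\lambda-\eta_i)=0$. So $\xi$ cancels when (15) is inserted, and

$$|s^T\Delta|=\Big|s^TG\sum_i\frac{\kappa_i}{\lambda-\eta_i}v_i\Big|\le\frac{\|G^Ts\|}{|\lambda-t|}.$$

Summing the squares over an orthonormal eigenbasis of $H$ gives $\|\Delta\|\le\delta$. The first claim follows from $r_t^*-\hat r_t=(\tau(H)-\frac12I)Qm+\Delta$. The second follows from the first and Lemma 2.3. ■

The term $\delta$ involves the distance from $t$ to the eigenvalues of $H$, but not the distance to the Ritz values. Without reorthogonalization, the columns of $F$ are of the size of the rounding errors of one Lanczos step [Pai76]. Any corrections made by reorthogonalization must be included in $F$.

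If the columns of $Q$ have unit length, then $\|Q\|^2\le1+\nu\max_{i\ne k}|q_i^Tq_k|\le\nu+1$. Note that $r_t$ must be formed from $e_1$, as we have done. The form $Q_\nu\chi_t(T)Q_\nu^Tb$ is in general a different vector once orthogonality is lost.

### 4.2 Choice of the number of steps

The null space of $(\bar T-t\bar I)^T$ is spanned by $(p_0,\dots,p_\nu)^T$, where $p_{-1}=0$, $p_0=1$ and

$$\beta_{k+1}p_k=(t-\alpha_k)p_{k-1}-\beta_kp_{k-2}.$$

Hence $R(t)=(p_0^2+\dots+p_\nu^2)^{-1/2}$. The bound costs a few scalar operations per step and never increases with $\nu$.

Given a forcing term $\mu$, one may stop as soon as $R(0)\le\mu$. In exact arithmetic and unscaled terms this guarantees $\|r-r^*\|\le\mu\|\nabla f(x)\|$. In particular, the guarantee holds whenever some vector of the Krylov space passes the inexact Newton test (77) of [Fel98], whatever the inertia of $H$.

## 5 Examples

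Theorem 2.2 varies the matrix. The following class shows that (10) also describes the peaks for a fixed matrix, even one with a wide spectral gap.

**Lemma 5.1** *Let $H$ be nonsingular, and suppose that for each $\lambda$ the parts of $b$ in the eigenspaces for $\lambda$ and $-\lambda$ have equal norm. Then for every odd $\nu$ with $\beta_{\nu+1}>0$,*

$$\tfrac12R(0)\le\|r-r^*\|\le\tfrac1{\sqrt2}R(0).$$

**Proof:** By symmetry the diagonal of $T$ vanishes. So the Ritz values are symmetric about zero and include zero. Take $t=0$, so that $J_0=T$ and $r=Qu$. The polynomial $\ell_j$ is even, and $\chi_0-\sum_{i<j}\ell_i-\frac12\ell_j$ is odd away from zero. Therefore $r^*-\hat r_0$ is orthogonal to $Qm$, and

$$\|r-r^*\|^2=\tfrac14R(0)^2+\|r^*-\hat r_0\|^2.$$

Lemma 2.2 completes the proof. ■

Take for instance $H=\operatorname{diag}(-2,-1,1,2)$ and $b=\frac12(1,1,1,1)^T$. The table gives rounded values of the closed-form expressions.

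| $\nu$ | Ritz values | error of $r$ | $R(0)$ | Galerkin residual |
|---|---|---|---|---|
| 1 | $0$ | 0.707 | 1 | undefined |
| 2 | $\pm\sqrt{5/2}$ | 0.160 | 0.514 | 0.6 |
| 3 | $0,\ \pm\sqrt{17/5}$ | 0.305 | 0.514 | undefined |

At the odd steps of Lemma 5.1, the zero Ritz value contributes a nonzero multiple of $1/\rho$ to $y_\nu$. By Theorem 3.1 the residual of $d$ is then unbounded as $\rho\to0$, while that of $\tilde d$ is at most $\bar R\le1$. So the additional term in Theorem 3.1 (i) cannot be dropped.

## 6 Conclusion

For an indefinite Hessian, the minimal residual of the Newton equation measures exactly how much a truncated Lanczos decomposition leaves undetermined about the negative curvature part of the gradient. In exact arithmetic, Felkel's direction $r$ is always within this residual of its target. Its worst-case error is at most twice the best possible from the same data, wherever the Ritz values fall. His direction $d$ is sensitive to small nonnegative Ritz values, and one tridiagonal least squares solve removes the resulting peaks in its residual.

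The optimality statements assume that nothing else is known about $H$. We have not determined the smallest worst-case error when a spectral gap is known in advance.
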